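# Beyond Emulation: Practical Stabilization of Asymptotically Controllable Control-Affine Systems by Integrate-and-Fire Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability guarantees for integrate-and-fire controllers are mostly obtained by emulating a continuous feedback, which many nonlinear plants do not admit. In this paper we give necessary and sufficient conditions for spiking stabilization of smooth control-affine plants with complete input vector fields and measured state. We consider one layer of uncoupled neurons, each of which integrates a rectified affine function of the state and sends fixed-amplitude spikes directly to the plant. We assume that the first input vector field vanishes only where all of them do, which is automatic for a single input or an input matrix of full column rank. We prove that such a layer achieves semiglobal practical stabilization if and only if the plant is practically asymptotically controllable. The guarantee holds for all initial membrane potentials, and it tolerates sufficiently small measurement errors and pulse widths. It covers plants that no ReLU network of any depth can stabilize. We also prove a global version without the assumption on the first input. It uses two neurons per input, with nonlinear currents and incommensurate amplitudes, firing one at a time.

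## I. Introduction

Neuromorphic controllers act on a plant through spikes of fixed amplitude, so that only the firing times depend on the measurements. A systematic design method was introduced by Petri, Scheres, Steur and Heemels [1]. They show that parallel integrate-and-fire neurons reproduce a static feedback in an integral sense. They then use spiky-Input-to-State Stability (sISS) to obtain practical stability of linear plants. Nonlinear plants and closed loops with pulses of finite width are left open in [1].

Several nonlinear results are now available. Eilers et al. [2] and Eilers and Pfister [3] treat plants with a constant input matrix whose analog closed loop is input-to-state stable. In [3], large spikes are also shown to overcome drifts of bounded displacement. Spiking communication with a dynamic analog controller is studied in [4], and a clocked greedy controller based on a twice differentiable control Lyapunov function in [5]. All these conditions are sufficient only. The question whether analog stability is also necessary was raised in [2].

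The goal of this work is to determine which plants the architecture of [1] can stabilize. Its neurons are not connected to each other, and there is no sampler or synaptic filter. Since each neuron emulates a rectified linear unit (ReLU), one may expect the layer to inherit the topological obstructions to continuous feedback [6], [7]. We show that it does not. Consider a smooth control-affine plant with complete input vector fields and measured state, whose first input vector field vanishes only where all of them do. Then one layer achieves semiglobal practical stabilization *exactly when* the plant can be steered towards the origin in open loop (Theorem 1).

The design has three steps. In *the first step*, we derive from open-loop controllability a smooth function that can be decreased to first or second order, using a single input. In *the second step*, we apply a high-gain feedback, which fails only by balancing the state on a polyhedral surface. We assign one neuron to each facet and prove that the neurons make this balancing impossible. In *the third step*, the analog feedback is replaced by further neurons, as in [1].

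We then turn to global stabilization. If nonlinear currents are allowed and spikes are processed one at a time, two neurons per input suffice, with any prescribed amplitudes of irrational ratio (Theorem 2). The assumption on the first input is not needed there, but the irrationality condition cannot be dropped.

Asymptotic controllability is known to imply stabilizability by discontinuous sampled feedback [8], by patchy feedback [9] and by hybrid feedback with logic variables [10]. For sampled control by non-spiking networks, Sontag [11] showed that two hidden layers of threshold units suffice, while one may not. The positive results in [8]–[11] choose switching regions to suit the plant and apply analog control values. In Theorem 1, every neuron is active on an entire half-space and can only emit one fixed impulse. To our knowledge, Theorems 1 and 2 are the first necessary and sufficient conditions for stabilizing nonlinear plants by integrate-and-fire neurons.

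## II. Preliminaries

We write $|x|$ for the Euclidean norm, $B(p,r)$ for the closed ball, $s_+:=\max\{0,s\}$, and $\operatorname{co}$ for the convex hull. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are as in [1]. Smooth means $C^\infty$, and $L_XW:=\nabla W\cdot X$. We use two classical results.

*Relaxation* [12, Ch. 2]. Let $H$ be smooth and $I$ a compact interval. On a compact time interval, every solution of $\dot z\in\operatorname{co}H(z,I)$ is a uniform limit of solutions of $\dot z=H(z,\sigma(t))$, with the same initial state and measurable $\sigma(t)\in I$. Also, an upper semicontinuous differential inclusion with nonempty compact convex values has local solutions.

*Approximation* [13]. On a compact set, every continuous function is a uniform limit of finite signed sums of terms $(w^\top x+w_0)_+$.

## III. System and neuromorphic controller

Consider the plant
$$\dot x=f(x)+G(x)u,\qquad G=[g_1\ \cdots\ g_m],\tag{1}$$
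with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The vector fields are smooth, and each $g_i$ is complete, with flow $\varphi^i_\sigma$.

**Definition 1.** System (1) is *practically asymptotically controllable* (PAC) if there is $\beta_0\in\mathcal{KL}$ such that, for all $x(0)\in\mathbb R^n$ and $\varepsilon,T>0$, some bounded measurable input gives
$$|x(t)|\le\beta_0(|x(0)|,t)+\varepsilon,\qquad t\in[0,T].\tag{2}$$

This is an open-loop property. It is implied by global asymptotic controllability in the usual sense [8].

The controller consists of $N$ neurons. Neuron $\ell$ has a continuous current $\lambda_\ell\ge0$, a channel $i_\ell\in\{1,\dots,m\}$ and a signed amplitude $\alpha_\ell$. Its membrane potential satisfies
$$\dot\xi_\ell=\lambda_\ell(x),\qquad \xi_\ell(0)\in[0,1).\tag{3}$$
When $\xi_\ell$ reaches $1$, the neuron applies an impulse of area $\alpha_\ell$ to its channel:
$$\xi_\ell^+=0,\qquad x^+=\Phi_\ell(x):=\varphi^{i_\ell}_{\alpha_\ell}(x).\tag{4}$$
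Between spikes, $\dot x=f(x)$. The jump (4) is the limit of narrow pulses, and it agrees with [1] when $G$ is constant. Neurons that reach the threshold together all fire, in an arbitrary order.

We regard a spike as moving the state along an arc of $g_{i_\ell}$ while time is frozen. Bounds on $|x(t)|$ apply to all points traversed at time $t$.

We call the controller a *ReLU layer* if
$$\lambda_\ell(x)=(w_\ell^\top x+w_{\ell0})_+,\qquad \ell=1,\dots,N.\tag{5}$$
This is the network of [1, Sec. VIII], with the state as its input. In a *$\tau$-implementation*, the currents are evaluated at $x+d(t)$, where $d$ is measurable and $|d|\le\tau$. Moreover, each spike is replaced by a rectangular pulse of the same area that starts at the firing time. The pulses have a common width in $[0,\tau]$, and width zero means (4).

For ReLU layers we need the next assumption.

**Assumption 1.** If $g_1(x)=0$, then $G(x)=0$.

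It holds when $m=1$ and when $G$ has full column rank. We write $g:=g_1$ and $\varphi_\sigma:=\varphi^1_\sigma$, and $\varphi'_\sigma$ denotes the Jacobian of $\varphi_\sigma$.

## IV. Design approach

A PAC plant may have no continuous stabilizing feedback, so there may be nothing to emulate. We therefore use two groups of neurons in the same layer. The *fine* neurons emulate a continuous feedback, which need not be stabilizing. The *coarse* neurons have their mean effect cancelled by this feedback, and act only through the discreteness of their spikes.

**Step 1:** We reduce (1) to a single-input plant and construct a second-order control Lyapunov function (Section V).

**Step 2:** We stabilize the plant by continuous feedback together with the coarse neurons (Section VI).

**Step 3:** We replace the continuous feedback by the fine neurons (Section VII).

## V. Second-order control Lyapunov functions

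The proofs of the three lemmas in this section are in Appendices A–C. The first expresses controllability by strict inequalities on finite intervals.

**Lemma 1.** *Suppose (1) is PAC. There are $\Psi\in\mathcal K_\infty$ with $\Psi(s)\ge s$, and a $1$-Lipschitz function $\mu$ with $\mu(0)=0$, smooth and positive on $(0,\infty)$, with the following property. For each $x_0\neq0$ there are a solution $y:[0,T]\to\mathbb R^n$ from $x_0$, with bounded input, and a solution $c$ of $\dot c=-\mu(c)$, such that*
$$c(0)<\Psi(|x_0|),\qquad c(t)>\max\{|y(t)|,|x_0|\},\qquad c(T)>\Psi(|y(T)|).\tag{6}$$

We call $(y,c)$ a *track* from $x_0$, and we fix $\Psi$ and $\mu$ from now on. Let $\beta_1(v,t)$ be the solution of $\dot v=-\mu(v)/32$ starting at $v$, and put
$$\beta(s,t):=\beta_1(\Psi(s),t).$$
Both functions are of class $\mathcal{KL}$.

Fix an annulus $\mathcal A:=\{x:r\le|x|\le\bar R\}$ with $r>0$. The next result is a nonlinear counterpart of Heymann's lemma [14]. It allows all coarse spikes to act along one vector field.

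**Lemma 2.** *Suppose (1) is PAC and Assumption 1 holds. There is a smooth $k_0:\mathbb R^n\to\mathbb R^m$ such that the single-input plant*
$$\dot x=f_0(x)+g(x)v,\qquad f_0:=f+Gk_0,\tag{7}$$
*has a track from every point of $\mathcal A$.*

**Lemma 3.** *Suppose (7) has a track from every point of $\mathcal A$. There is a smooth $W:\mathbb R^n\to(0,\infty)$ such that, on $\mathcal A$, $|x|<W(x)<\Psi(|x|)$ and*
$$L_gW=0\ \text{ and }\ L_{f_0}W\ge-\tfrac12\mu(W)\quad\Longrightarrow\quad L_g^2W<0.\tag{8}$$

Thus, wherever $W$ fails to be a control Lyapunov function, it has a strict local maximum along the orbit of $g$. We obtain $W$ by smoothing a minimum of quadratic functions, in the spirit of the semiconcave constructions in [8], [15].

## VI. Stabilization by continuous feedback and coarse neurons

Fix $R>0$ and $r,\eta\in(0,1)$, and let $\bar R:=\Psi(R+1)+2$. Take $k_0$ and $W$ from Lemmas 2 and 3. We multiply $f$ and $G$ by a smooth function that equals $1$ on $B(0,\bar R+1)$ and vanishes outside $\mathcal B:=B(0,\bar R+2)$. Then $\mathcal B$ is invariant. Our final bounds show that the modified region is never visited.

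For a constant $U>0$, define
$$q:=-L_gW,\quad \omega:=\tfrac14\mu(W),\quad F:=f_0-Ug,\quad \phi_0:=\frac{L_FW+\omega}{U}=q+\frac{L_{f_0}W+\omega}{U}.\tag{9}$$
Where $\phi_0\le0$, the field $F$ decreases $W$. Where $\phi_0>0$, we will push along $g$. For large $U$, this push decreases $W$ except near the compact set
$$\Sigma:=\{x\in\mathcal A:\ q(x)=0,\ L_{f_0}W(x)\ge-2\omega(x)\}.$$

Let $\phi$ be the piecewise affine interpolant of $\phi_0$ on a uniform simplicial grid covering $\mathcal B$. Number the simplices $1,\dots,N_c$, and let $s_j$ be the affine function that equals $\phi$ on simplex $j$. The next lemma is proved in Appendix D.

**Lemma 4.** *One can choose $U$, the grid, and constants $\kappa,\delta_0,\delta,\theta\in(0,1)$ and $\Lambda\ge1$, such that $|\phi-\phi_0|\le\theta/2$ and $16U\theta\le\omega$ on $\mathcal B$, and the following hold for all $p\in\Sigma$.*

1. *On $B(p,\delta_0)$ we have $L_gq\ge2\kappa$, and $\kappa\le L_gs_j\le\Lambda$ for every simplex $j$ meeting this ball. In particular, $\phi$ increases along $g$ there at a rate in $[\kappa,\Lambda]$.*
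2. *If simplex $j$ meets $B(p,2\delta)$, the $g$-orbit of any $x\in B(p,2\delta)$ reaches $\{s_j=0\}$, forwards or backwards, without leaving $B(p,\delta_0/2)$. The point reached, $\pi_j(x)$, is smooth in $x$ and constant along $g$.*
3. *Let $\mathcal O:=\{x:\operatorname{dist}(x,\Sigma)<\delta/2\}$. On $\mathcal A\setminus\mathcal O$, $\phi_0\ge-\theta$ implies $q\ge\theta$.*
4. *Let $\sigma_0:=\delta/(4+4\max|g|)$. On $\mathcal B$, $\phi_0\ge-\theta$ implies $q\ge-\frac14\min\{\kappa\sigma_0,\eta\}$.*

To simplex $j$ we assign a coarse neuron on channel $1$, with amplitude $\alpha_j>0$ and current
$$\lambda_j:=M_j(s_j+b_j)_+,\qquad b_j:=\kappa\alpha_j/4.\tag{10}$$
The amplitudes decrease rapidly and the gains increase rapidly:
$$\sum_{i>j}\alpha_i\le\frac{b_j}{2\Lambda},\qquad \frac{\alpha_jM_jb_j}{2}\ge1+\sum_{i<j}\alpha_i\max_{\mathcal B}\lambda_i.\tag{11}$$
These conditions can be met with $D:=\sum_j\alpha_j$ arbitrarily small. With $e_1$ the first unit vector and $K>0$, the continuous feedback is
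$$k^*:=k_0+e_1\Big(K\phi_+-U-\sum_j\alpha_j\lambda_j\Big).\tag{12}$$

We analyze this *mixed loop* for a class of solutions that is large enough to contain limits of implementations.

**Definition 2.** A *solution of the mixed loop* is a right-continuous pair $(x,\xi)$ on $[0,\infty)$, with $\xi\in[0,1]^{N_c}$ and finitely many firing times in each bounded interval. Between firing times, $\dot x=f+Gk^*$ and $\dot\xi_j=\lambda_j(x)$. At a firing time, the potentials in a set $S$ are reset from $1$ to $0$, and $x^+=\varphi_\sigma(x^-)$ with $\sigma=\sum_{j\in S}\alpha_j$. Moreover, for each $j\in S$,
$$s_j(\varphi_{\sigma'}(x^-))\ge-b_j\quad\text{for some }\sigma'\in[0,\sigma-\alpha_j].\tag{13}$$

Following the idea of [2], we remove the jumps by combining the state with the potentials. Put
$$e:=\sum_j\alpha_j\xi_j\in[0,D],\qquad z:=\varphi_e(x),\qquad k:=K\phi_+(x).$$
Then $z$ is continuous. Since $\varphi'_e(x)g(x)=g(z)$,
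$$\dot z=\varphi_e'(x)F(x)+k\,g(z).\tag{14}$$

Below, $C$ denotes constants that are independent of the amplitudes, of the gains $M_j$ and $K$, of the time $T_0$ in Lemma 5, and of the solution. For small $D$ we have $|\phi(x)-\phi_0(z)|\le\theta$ and
$$\frac{d}{dt}W(z)\le U\phi_0(z)-\tfrac78\omega(z)-k\,q(z).\tag{15}$$

Near $\Sigma$, the push $k$ could balance $F$ and hold the state close to $\{\phi=0\}$ indefinitely. The next lemma excludes this. It is the central estimate of the paper and is proved in Appendix E.

**Lemma 5.** *Let $T_0,D\in(0,1)$ be sufficiently small, let $K>0$ be arbitrary, and put $\bar\phi:=\kappa b_{N_c}/(2\Lambda)$. Suppose $z(t_0)\in B(p,\delta/2)$ with $p\in\Sigma$. Define*
$$t^*:=\inf\{t\ge t_0:\phi(x(t))\ge\bar\phi\},\qquad I:=[t_0,\min\{t^*,t_0+T_0\}).$$
*Then $|z(t)-z(t_0)|\le C(T_0+D)\le\delta/2$ on $I$, and*
$$\int_I k\,dt\le C\sqrt D.\tag{16}$$

While the state is held on a facet, the neuron of that facet charges, and its spike throws the state across. The neuron cannot discharge from far behind the facet, because its current vanishes there. The proof has to control the other neurons, which may fire at the same place, and the edges between facets.

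Hence the push is negligible until $t^*$. After $t^*$, it carries the state down the far side of the maximum in (8). This gives the next result, proved in Appendix F.

**Proposition 1.** *Suppose (1) is PAC and Assumption 1 holds. For all $R,\varepsilon'>0$, the parameters can be chosen so that every solution of the mixed loop from $x_0\in B(0,R)$ satisfies $|x(t)|\le\beta(|x_0|,t)+\varepsilon'$ for all $t\ge0$.*

## VII. Practical stability of the closed-loop system

We can now state the main result.

**Theorem 1.** *Consider system (1) under Assumption 1. The following are equivalent.*

*I. System (1) is PAC.*

*II. There is $\beta\in\mathcal{KL}$ such that, for all $R,\varepsilon>0$, some ReLU layer (3)–(5) has the following property. Every maximal solution with $|x(0)|\le R$ and $\xi(0)\in[0,1)^N$ exists for all $t\ge0$, has no accumulation of spikes, and satisfies*
$$|x(t)|\le\beta(|x(0)|,t)+\varepsilon,\qquad t\ge0.\tag{17}$$

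*Moreover, the layer in II can be chosen so that, for some $\tau>0$, the same conclusions hold for every $\tau$-implementation.*

*Proof.* Suppose II holds. On a bounded interval, replace the finitely many spikes of a solution by narrow pulses, applied one after another. As their width tends to zero, the resulting trajectory approaches the original one, including its arcs. This gives (2) with $\beta_0=\beta$.

Now suppose I holds. Take $\beta$ from Section V and assume $\varepsilon\le1$. Choose $\varepsilon'>0$ and then $T\ge1$ with
$$3\varepsilon'\le R,\qquad \beta(3\varepsilon',0)+2\varepsilon'\le\varepsilon,\qquad \beta(R,T)\le\varepsilon'.$$
Fix the mixed loop given by Proposition 1.

*Construction of the layer.* For each integer $\nu\ge1$, approximate $k^*$ on $\mathcal B$ within $1/\nu$ by a map $k^\nu$ whose components are signed sums of ReLU terms, $N_\nu$ in total. Replace each term $\pm h$ by a fine neuron with current $h/a$ and amplitude $\pm a$, on the corresponding channel. Together with the coarse neurons, these form a ReLU layer. All currents are bounded along solutions, so each neuron has a positive minimum inter-spike time and solutions exist for all time.

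Suppose the pulses of any one neuron do not overlap. As in [1, Thm. 1 and Cor. 1], the input delivered by a fine neuron differs from $\pm\int_0^t h(x+d)\,ds$ by at most $2a$. Indeed, the difference consists of the change in its potential and at most one unfinished pulse. The fine neurons therefore deliver
$$k^\nu(x+d)\,dt+dE,\qquad |E|\le2N_\nu a.$$

Let $P(t)$ be the cumulative input delivered by the coarse neurons. The total variations of $x$ and $P$ on $[0,t]$ are at most $C_\nu(1+t)$, with $C_\nu$ independent of $a,\tau\le1$. Choose $a$ so that $N_\nu a(1+C_\nu)\le1/\nu$. Then choose $\tau_\nu\le1/\nu$ so small that, in every $\tau_\nu$-implementation:

- $|k^\nu(x+d)-k^*(x)|\le2/\nu$;
- the pulses of any one neuron do not overlap;
- every unit time interval contains an instant without a spike or pulse.

*A finite-horizon bound.* We claim that, for large $\nu$, all $\tau_\nu$-implementations with $|x(0)|\le R$ satisfy
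$$|x(t)|\le\beta(|x(0)|,t)+2\varepsilon',\qquad t\in[0,T+1].\tag{18}$$
Otherwise, take violating solutions $x^\nu$ with $\nu\to\infty$, and put $\zeta^\nu:=\varphi_{-P^\nu}(x^\nu)$. The chain rule holds also along the arcs, and gives
$$d\zeta^\nu=\varphi'_{-P^\nu}(x^\nu)\Big[\big(f(x^\nu)+G(x^\nu)k^\nu(x^\nu+d^\nu)\big)dt+G(x^\nu)\,dE^\nu\Big].$$
On bounded intervals, $P^\nu$ is bounded independently of $\nu$. By integration by parts and the choice of $a$, the integral of the last term tends to zero locally uniformly. The other term is bounded.

Along a subsequence, $\zeta^\nu$ therefore converges locally uniformly to some $\zeta$. We may also assume that the initial potentials of the coarse neurons converge, and that each of their firing times converges in $[0,\infty]$. Away from the limiting firing times, $P^\nu$ then converges to a step function $P$, and $x^\nu\to x:=\varphi_P(\zeta)$. By dominated convergence, $x$ and the limiting potentials satisfy the flow and reset equations of Definition 2.

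It remains to check (13). Let coarse neuron $j$ fire at times $t^\nu\to t$. Its current is positive at some earlier times $\tilde t^\nu\to t$, so $s_j(x^\nu(\tilde t^\nu))\ge-b_j-o(1)$. At $\tilde t^\nu$, the pulse in question has not started. Hence $P^\nu(\tilde t^\nu)\in[P(t^-),P(t)-\alpha_j]$ for large $\nu$, and a further subsequence gives (13).

The limit is thus a solution of the mixed loop. The points violating (18) accumulate at a point that this solution traverses at the limiting time. This contradicts Proposition 1 and proves the claim.

*All times.* Fix such a $\nu$. Choose an instant in $[T,T+1]$ without a spike or pulse. At that instant $|x|\le3\varepsilon'\le R$ and all potentials lie in $[0,1)$, so (18) applies again. By induction, $|x|\le\beta(3\varepsilon',0)+2\varepsilon'\le\varepsilon$ from then on. This proves (17). Since $\beta(R,0)+1<\bar R$, the solution is also a solution of the unmodified plant. ∎

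**Remark 1.** Theorem 1 is an existence result. The hierarchy (11) leads to very high firing rates, and $\tau$ may be very small. We do not know whether Assumption 1 can be removed.

## VIII. Global stabilization with two neurons per input

In Theorem 1, the amplitudes depend on $R$. We now prescribe the amplitudes and ask for a global bound. Each channel $i$ has two neurons, with amplitudes $\alpha_i^+>0$ and $-\alpha_i^-<0$. Let $\bar\alpha$ be the largest of the numbers $\alpha_i^\pm$.

We change the controller in two ways. First, the currents may be arbitrary nonnegative locally Lipschitz functions. Second, the neurons fire *one at a time*, as is common in spike coding networks [16]. Precisely, potentials remain in $[0,1]$, and neuron $\ell$ can fire only if $\xi_\ell=1$ and $x$ lies in the closure of $\{\lambda_\ell>0\}$. This condition is evaluated again after every spike. Thus a neuron at threshold waits if another spike has just moved the state out of that closure. Solutions of (3), (4) without simultaneous spikes obey this rule.

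**Theorem 2.** *System (1) is PAC if and only if there are $\hat\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ with the following property. For any amplitudes with $\alpha_i^+/\alpha_i^-\notin\mathbb Q$, $i=1,\dots,m$, there are locally Lipschitz currents such that, under one-at-a-time firing, every maximal solution from $\mathbb R^n\times[0,1]^{2m}$ exists for all $t\ge0$, has no accumulation of spikes, and satisfies*
$$|x(t)|\le\hat\beta(|x(0)|,t)+\gamma(\bar\alpha),\qquad t\ge0.\tag{19}$$

The proof is in Appendix G. The bound (19) has the form obtained for linear plants in [1, Cor. 2], and Assumption 1 is not needed. As in greedy designs [5], [16], a neuron is active only where its spike decreases a Lyapunov function. Here that function is constructed from controllability alone.

## IX. Case studies

The following examples show that the two theorems go beyond what emulation can give.

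*Nonholonomic integrator* [6]. The plant
$$\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=x_1u_2-x_2u_1$$
is PAC and satisfies Assumption 1, so Theorem 1 applies.

By the classical degree argument, no locally Lipschitz static feedback achieves (17) with $\varepsilon<R$. If one did, no equilibrium or periodic orbit of the closed-loop field $X$ would meet the sphere $|x|=R$. On this sphere, the displacement after time $t$, divided by $t$, would be a nonvanishing homotopy from $X$ to a map homotopic to $-x$. So $X/|X|$ would have nonzero degree. But it omits the direction $(0,0,1)$. In particular, no feedforward ReLU network of any depth achieves what one spiking layer does.

*Artstein's circles* [7]. Identify $\mathbb R^2$ with $\mathbb C$ and consider
$$\dot x=\frac{x^2}{1+|x|^2}\,u.$$
For $x(0)\ne0$, one of the inputs $u=\pm(1+|x|^2)$ gives $|x(t)|^{-2}\ge|x(0)|^{-2}+t^2$. The plant is therefore PAC, and Theorem 1 applies.

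The circle with diameter $[0,\mathrm iR]$ is invariant under every input. Suppose a controller produces solutions that are continuous in time and in the initial state jointly. Its time-$t$ map on this circle is homotopic to the identity, and hence onto. This contradicts (17) when $\varepsilon<R$. So locally Lipschitz time-varying and dynamic controllers fail as well.

*Commensurate amplitudes.* The plant
$$\dot x_1=x_1(x_1^2x_2^2-1),\qquad \dot x_2=u$$
is globally exponentially stabilized by $u=-x_2-x_1^4x_2$, so Theorem 2 applies. Suppose instead that all amplitudes are integer multiples of some $a>0$. If $x_2(0)=a/2$, then $|x_2|\ge a/2$ between spikes, whatever the firing times. Then $x_1$ escapes in finite time if $x_1(0)>2/a$. Irrationality is therefore necessary in Theorem 2.

Moreover, no locally Lipschitz feedback makes this plant sISS. Add impulses alternating between $2a$ and $-2a$ whenever $|x_2|$ falls to $a/2$. Their running integral is bounded by $2a$, while $x_1$ exceeds every bound.

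## X. Conclusions

For smooth control-affine plants with complete input vector fields, measured state and Assumption 1, one layer of integrate-and-fire neurons with rectified affine currents achieves semiglobal practical stabilization exactly when the plant is PAC (Theorem 1). With nonlinear currents, incommensurate amplitudes and one-at-a-time firing, two neurons per input give the global property, without Assumption 1 (Theorem 2). Spikes can thus supply the discontinuities that nonlinear stabilization requires.

Bounds on the size and firing rate of the layer, output feedback, and the removal of Assumption 1 from Theorem 1 remain open.

## Appendix

### A. Proof of Lemma 1

By (2), $\beta_0(s,0)\ge s$. Put $\Psi(s):=8\beta_0(s,0)$. Let $T(s)$ be the least positive integer with $\Psi(\beta_0(s,T(s)))<\Psi(s)/4$. This function is locally bounded on $(0,\infty)$. We require
$$\mu(v)\le\frac{\Psi(s)}{4T(s)}\quad\text{whenever}\quad \frac{\Psi(s)}4\le v\le\frac{\Psi(s)}2.$$
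These upper bounds stay away from zero on compact subsets of $(0,\infty)$. A locally finite sum of smooth bumps with small positive coefficients therefore gives a suitable $\mu$.

For $|x_0|=s$, take $T=T(s)$ and $c(0)=\Psi(s)/2$. Then $c\ge\Psi(s)/4=2\beta_0(s,0)$ on $[0,T]$. Now (6) follows from (2) with small $\varepsilon$. ∎

### B. Proof of Lemma 2

The inequalities (6) are strict. We may therefore take the inputs piecewise constant, and the same input and function $c$ serve all nearby initial states. By compactness, finitely many such pairs give tracks from all points of $\mathcal A$, with a uniform margin in (6). Their inputs lie in a cube $\mathcal U=[-\bar u,\bar u]^m$, and their states lie in $B(0,\Psi(\bar R))$. It suffices to approximate all these trajectories uniformly by trajectories of (7) with the same initial states.

Let $\mathcal B_0:=B(0,\Psi(\bar R)+1)$ and fix a small $\epsilon>0$. By Assumption 1, $g$ has no zero on the compact set $Q:=\{z\in\mathcal B_0:\|G(z)\|\ge\epsilon\}$.

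Consider $\psi(x):=\sum_{i=1}^n3^i\sin x_i$. It is nonconstant on every line, because the varying term of highest index dominates the others. By analyticity, it is nonconstant on every unit segment. By periodicity and compactness, its oscillation on every unit segment is at least some $2\omega_0>0$.

For $z\in Q$, the arc $\{\varphi_\sigma(z):0\le\sigma\le h/|g(z)|\}$, magnified by $1/h$, is within $O(h)$ of a unit segment, uniformly in $z$. For small $h$, the values $\psi(\varphi_\sigma(z)/h)$ with $\sigma\in[0,\epsilon]$ therefore cover an interval of length $\omega_0$. Let $\chi$ be a smooth $\omega_0$-periodic curve in $\mathcal U$ through all its vertices, and set
$$k_0(x):=\chi(\psi(x/h)).$$
For each $z\in Q$, the values $k_0(\varphi_\sigma(z))$ with $\sigma\in[0,\epsilon]$ include all vertices of $\mathcal U$.

In (7), apply the Goh transformation $x=\varphi_\sigma(z)$, $v=\dot\sigma$, with $\sigma\in[0,\epsilon]$. This gives
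$$\dot z=H(z,\sigma):=\varphi_\sigma'(z)^{-1}f_0(\varphi_\sigma(z))=f(z)+G(z)k_0(\varphi_\sigma(z))+O(\epsilon).$$
The error is uniform on $\mathcal B_0$ and independent of $h$. Hence, for all $z\in\mathcal B_0$ and $u\in\mathcal U$, the set
$$\operatorname{co}H(z,[0,\epsilon])\cap B\big(f(z)+G(z)u,\,C\epsilon\big)$$
is nonempty, with $C$ independent of $\epsilon$ and $h$. For $z\notin Q$, this holds because $\|G(z)\|<\epsilon$.

This set is compact, convex and upper semicontinuous in $z$. For each of our piecewise constant inputs, the corresponding inclusion has a solution. By Gronwall's inequality, it stays within $O(\epsilon)$ of the track. By relaxation, it is approximated by solutions of $\dot z=H(z,\sigma(t))$. Approximating in $L^1$, we may take $\sigma$ smooth with $\sigma(0)=0$. Then $x=\varphi_\sigma(z)$ solves (7) with bounded input and is within $O(\epsilon)$ of the track. ∎

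### C. Proof of Lemma 3

For a track $(y,c)$ with input $v$, put
$$V_t(x):=c(t)+\Gamma e^{L(T-t)}|x-y(t)|^2.$$
Here $(L-1)/2$ is a Lipschitz constant of $f_0+gv(t)$, uniform in $t$, on a ball containing $\mathcal A$ and the track. Since $\mu$ is $1$-Lipschitz, for $x\in\mathcal A$ and almost all $t$,
$$\partial_tV_t+L_{f_0}V_t+v(t)L_gV_t\le-\mu(c)-(V_t-c)\le-\mu(V_t).\tag{20}$$
For large $\Gamma$, (6) gives $V_t(x)>|x|$ and $V_T(x)>\Psi(|x|)$ on $\mathcal A$. Also, $V_0(x)<\Psi(|x|)$ near $y(0)$. Cover $\mathcal A$ by finitely many such neighborhoods, indexed by $\nu$, and let $V:=\min_{\nu,t}V_t^\nu$. On $\mathcal A$,
$$|x|<V(x)<\Psi(|x|)<V^\nu_{T_\nu}(x).\tag{21}$$

For $\rho>0$, define
$$W:=-\rho\ln Z,\qquad Z(x):=\sum_\nu\int_0^{T_\nu}e^{-V_t^\nu(x)/\rho}\,dt.$$
The function $W$ is smooth. It is positive for small $\rho$, since $V_t^\nu>r$. Let $\mathbb E$ denote the average over $(\nu,t)$ with density $e^{-V_t^\nu(x)/\rho}/Z(x)$. All limits below are as $\rho\to0$ and are uniform on $\mathcal A$.

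Since $V_t^\nu$ is Lipschitz in $t$, we have $C^{-1}\rho\le Ze^{V/\rho}\le C$. Hence $W\to V$, and the density concentrates where $V_t^\nu$ is close to $V$. This gives the bounds on $W$, and $\mathbb E\mu(V_t^\nu)=\mu(W)+o(1)$. By (21),
$$\mathbb E\,\partial_tV_t^\nu=\frac\rho Z\sum_\nu\big(e^{-V_0^\nu/\rho}-e^{-V_{T_\nu}^\nu/\rho}\big)\ge-o(1).$$

Differentiation gives $\nabla W=\mathbb E\nabla V_t^\nu$ and
$$L_g^2W=\mathbb E L_g^2V_t^\nu-\rho^{-1}\big[\mathbb E(L_gV_t^\nu)^2-(L_gW)^2\big].$$
If $L_gW=0$ and $L_g^2W\ge0$ at $x$, then $\mathbb E|L_gV_t^\nu|\le C\sqrt\rho$. Averaging (20) yields $L_{f_0}W\le-\mu(W)+o(1)$. For small $\rho$, this is less than $-\mu(W)/2$, which proves (8). ∎

### D. Proof of Lemma 4

By (8), $L_gq>0$ on $\Sigma$. Choose $\kappa$ and $\delta_0<1/2$ such that $\nabla q(x')\cdot g(x)\ge2\kappa$ for all $p\in\Sigma$ and $x,x'\in B(p,2\delta_0)$.

As $U\to\infty$, $\phi_0\to q$ in $C^1$. As the grid is refined, $s_j$ and its gradient approach $\phi_0$ and its gradient on simplex $j$, uniformly in $j$. So item 1 holds for large $U$ and fine grids, together with $|\nabla s_j|\le\Lambda$. The constant $\Lambda$ is independent of $U$ and of the grid.

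For $j$ and $x$ as in item 2, $|s_j(x)|\le|\phi(p)|+6\Lambda\delta$. Since $q(p)=0$, we have $|\phi(p)|\le\delta$ for large $U$ and fine grids. By item 1, the orbit reaches the hyperplane within time $7\Lambda\delta/\kappa$, provided $\delta$ is small. This choice of $\delta$ is independent of $U$ and of the grid. Smoothness of $\pi_j$, with derivative bounds uniform in $p$, follows from the implicit function theorem.

For large $U$, $\phi_0\ge0$ implies $q>0$ on $\mathcal A\setminus\mathcal O$. Otherwise, as $U\to\infty$, there would be points of this compact set with $L_{f_0}W\ge-\omega$ and $q\to0$. They would accumulate on $\Sigma$, which is impossible.

If $\phi_0\ge-\omega/(16U)$, then (9) gives $q\ge-O(1/U)$ on $\mathcal B$. So item 4 holds for large $U$. Fix such a $U$. Compactness gives $\theta\le\min_{\mathcal B}\omega/(16U)$ satisfying item 3. Finally, refine the grid. ∎

### E. Proof of Lemma 5

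We use the following fact repeatedly. If a continuous function of time always equals one of finitely many Lipschitz functions, it is Lipschitz. Almost everywhere on the set where it equals one of them, their derivatives agree.

*A preliminary bound.* Consider times in $I$ up to the first exit of $z$ from $B(p,\delta)$. By item 1 of Lemma 4,
$$\phi(x)\le\phi(z)\le\bar\phi+\Lambda D\le CD.$$
In particular, $k=0$ when $\phi(z)\le0$. By (14), $\frac d{dt}\phi_+(z)\ge\kappa k-C$ almost everywhere. Hence $\int_s^tk\le C(t-s+D)$, and
$$|z(t)-z(s)|+|x(t)-x(s)|\le C(t-s+D).\tag{22}$$
For small $T_0$ and $D$, the exit does not occur, and the first assertion follows. The state $x$, its arcs, and the orbit segment from $x$ to $z$ remain in $B(p,2\delta)$.

Call $t\in I$ a *$j$-time* if $k(t)>0$ and $x(t)$ lies in simplex $j$. At such a time, $0<s_j(x)=\phi(x)<\bar\phi$. The spikes of neuron $j$ divide $I$ into intervals. Let $n_j$ be the number of these intervals that contain a $j$-time.

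*The push in one interval is $O(\alpha_j)$.* Remove only the jumps of the smaller neurons, by setting
$$z_j:=\varphi_{e_{>j}}(x),\qquad e_{>j}:=\sum_{i>j}\alpha_i\xi_i.$$
By (11), $0\le s_j(z_j)-s_j(x)\le b_j/2$. Between spikes,
$$\dot z_j=\varphi'_{e_{>j}}(x)F(x)+\Big(k-\sum_{i\le j}\alpha_i\lambda_i(x)\Big)g(z_j).$$
At spikes, $z_j$ can only move forwards along $g$, so $s_j(z_j)$ does not decrease.

Let $E_j$ be the set of times with $0<s_j(z_j)<b_j$. It contains all $j$-times, since $\bar\phi\le b_j/2$. On $E_j$ we have $s_j(x)>-b_j/2$, so $\lambda_j(x)\ge M_jb_j/2$. By (11), $\alpha_j\lambda_j$ then dominates both the drift and the terms with $i<j$. Therefore
$$\frac d{dt}s_j(z_j)\ge\kappa k-C\alpha_j\lambda_j(x)\quad\text{on }E_j.$$

Now integrate the derivative of $\min\{b_j,(s_j(z_j))_+\}$ over one of the intervals. This derivative vanishes almost everywhere off $E_j$, and the jumps are nonnegative. Moreover, $\int\lambda_j\,dt\le1$ on the interval. It follows that the integral of $k$ over the $j$-times in the interval is at most $(b_j+C\alpha_j)/\kappa$. Summing over the intervals and over $j$,
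$$\int_Ik\,dt\le C\sum_j\alpha_jn_j.\tag{23}$$

*Each completed interval requires motion across the orbits of $g$.* For $n_j\ge1$, define
$$d_j(t):=\phi(\pi_j(x(t))).$$
This function is continuous, because $\pi_j$ is constant along $g$. At a $j$-time, $\pi_j(x)$ lies at most $\bar\phi/\kappa$ behind $x$, measured in flow time. So
$$d_j\ge-\Lambda\bar\phi/\kappa\ge-b_j.$$

Suppose neuron $j$ fires at a time in $I$ after $t_0$. By (13), $x^+$ lies at least $\alpha_j-b_j/\kappa$ ahead of $\pi_j(x)$. Since the time precedes $t^*$,
$$\bar\phi>\phi(x^+)\ge d_j+\kappa\alpha_j-b_j=d_j+3b_j.$$
Thus $d_j<-2b_j$. Each of the $n_j$ intervals, except possibly the last, therefore contains a crossing of $[-2b_j,-b_j]$ by $d_j$.

At each time, $d_j$ equals one of the functions $a_{ij}(t):=s_i(\pi_j(x(t)))$. Since $2b_j\le D$,
$$(n_j-1)b_j\le\sum_i\int_I|\dot a_{ij}|\,\mathbf 1_{\{|a_{ij}|\le D\}}\,dt.\tag{24}$$

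*This motion is small.* All terms along $g$ drop out of the derivative of $a_{ij}$, so
$$\dot a_{ij}(t)=L_F(s_i\circ\pi_j)(x(t)).$$
Divide $I$ into at most $2/\sqrt D$ pieces of length at most $\sqrt D$. By (22), $\dot a_{ij}$ oscillates by at most $C\sqrt D$ on each piece.

If $\dot a_{ij}$ does not change sign on a piece, then $a_{ij}$ is monotone there, and the piece contributes at most $2D$ to the integral in (24). Otherwise $|\dot a_{ij}|\le C\sqrt D$ on the piece, which then contributes at most $CD$.

The number of simplices is fixed, so $(n_j-1)b_j\le C\sqrt D$. Substituting into (23) gives (16). ∎

### F. Proof of Proposition 1

Choose $r$ and $\eta$ with $\Psi(r)+\eta<\varepsilon'/2$, and fix the objects of Lemmas 2–4. We then choose, in this order, $T_0$ small, $D$ small, the coarse neurons according to (11), and $K$ large.

*Away from $\Sigma$.* Let $z\in\mathcal A\setminus\mathcal O$. If $k>0$, then $\phi_0(z)\ge-\theta$, and so $q(z)\ge\theta$. If $\phi_0(z)\le2\theta$, then (15) gives $\frac d{dt}W(z)\le-\frac34\omega(z)$. Otherwise $k\ge K\theta$, and (15) gives $\frac d{dt}W(z)\le C-K\theta^2$. For large $K$, both cases yield
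$$\frac d{dt}W(z)\le-\mu(W(z))/32.\tag{25}$$

*Near $\Sigma$.* Let $z(t_0)\in B(p,\delta/2)$ with $p\in\Sigma$, and put $W_0:=W(z(t_0))$. We claim that there is $t_1\in(t_0,t_0+2T_0]$ with
$$W(z(t_1))\le W_0-\tfrac12\omega(z(t_0))T_0,\qquad W(z(t))\le W_0+\eta/2\ \text{ on }[t_0,t_1].\tag{26}$$

On $I$ we have $\phi_0(z)\le2\theta$. By (15) and Lemma 5, for small $T_0$ and $D$,
$$W(z(t))\le W_0-\tfrac23\omega(z(t_0))(t-t_0)+C\sqrt D,\qquad t\in I.\tag{27}$$
If $t^*\ge t_0+T_0$, this gives (26) with $t_1=t_0+T_0$.

Otherwise, $\phi(x(t^*))\ge\bar\phi$. This inequality persists while $x\in B(p,2\delta)$. Indeed, spikes increase $\phi$. Between spikes, $K\phi_+$ dominates all other terms in $\frac d{dt}\phi(x)$ whenever $\phi(x)\ge\bar\phi/2$, provided $K$ is large. Hence $k\ge K\bar\phi$.

Let $\sigma(t):=\int_{t^*}^tk$, and let $t_1$ be the time at which $\sigma=\sigma_0$. Then $t_1-t^*\le\sigma_0/(K\bar\phi)$. By (14), $z$ moves by at most $\delta/4+o(1)$ in this time, where $o(1)$ refers to $K\to\infty$. So $x$ does remain in $B(p,2\delta)$.

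By items 1 and 4 of Lemma 4,
$$q(z(t))\ge-\tfrac14\min\{\kappa\sigma_0,\eta\}+2\kappa\sigma(t)-o(1).$$
Integrating (15) gives
$$W(z(t))-W(z(t^*))\le\tfrac14\min\{\kappa\sigma_0,\eta\}\,\sigma(t)-\kappa\sigma(t)^2+o(1).$$
For large $K$, the right side is at most $\eta/3$ throughout, and at most $-\kappa\sigma_0^2/2$ at $t_1$. Together with (27), this proves (26) for small $T_0$ and $D$.

*Concatenation.* Since $\mu$ is $1$-Lipschitz, for $0\le t\le2T_0$ we have
$$W_0-\beta_1(W_0,t)\le\mu(W_0)t/16\le\tfrac12\omega(z(t_0))T_0.$$
Take $T_0$ so small that the last quantity is at most $\eta/2$. By (26), $W(z(t))\le\beta_1(W_0,t-t_0)+\eta$ on $[t_0,t_1]$. At $t_1$, the same bound holds without $\eta$.

Consider a time interval, starting at $t_a$, on which $z\in\mathcal A$. Use (25) until $z$ reaches $\overline{\mathcal O}$, then use (26), and repeat. Each use of (26) lowers $W$ by a fixed positive amount, so there are finitely many. We obtain
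$$|z(t)|<W(z(t))\le\beta(|z(t_a)|,t-t_a)+\eta.$$
If $|z(t_a)|\le R+1$, the right side is less than $\bar R$. So $z$ never reaches the outer boundary of $\mathcal A$. Each visit to $\mathcal A$ starts at time $0$ or on the sphere $|z|=r$. Therefore
$$|z(t)|\le\beta(|z(0)|,t)+\Psi(r)+\eta,\qquad t\ge0.$$
All points traversed by $x$ are within $CD$ of $z$, and $\beta$ is uniformly continuous on $[0,R+1]\times[0,\infty)$. The result follows for small $D$. ∎

### G. Proof of Theorem 2

If (19) holds, PAC follows as in Theorem 1, by taking $\bar\alpha$ small. Conversely, suppose (1) is PAC, and put $N:=2m$. Choose $\gamma_0\in\mathcal K_\infty$ such that $|\varphi^i_\sigma(x)|\le\gamma_0(s)$ whenever $|x|,|\sigma|\le s$.

*Tracks made of spikes.* Take a track from $x_0$, with $|x_0|\ge\bar\alpha$ and piecewise constant input. By the Lie–Trotter formula, it is uniformly approximated by alternating short drift arcs with small jumps $\varphi^i_\sigma$.

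To approximate such a jump, start a running sum at zero. Add $\alpha_i^+$ when the sum is negative, and subtract $\alpha_i^-$ otherwise. This is an irrational rotation of $[-\alpha_i^-,\alpha_i^+)$, so the sums are dense in that interval. Every small jump is thus approximated by finitely many spikes whose partial sums lie in $[-\bar\alpha,\bar\alpha]$.

We obtain a trajectory $y(t,j)$ with $J$ spikes, where $j$ counts the spikes. Let $c$ follow $\dot c=-\mu(c)$ and drop by a fixed positive amount at each spike. If this amount is small, (6) gives
$$c(0,0)<\Psi(|x_0|),\quad c>|x_0|,\quad \gamma_0(c)>|y|,\quad c(T,J)>\Psi(|y(T,J)|).$$

*A Lyapunov function.* Let $\Theta(s):=s/(1-s)$ for $0\le s<1$, and $\Theta(s):=\infty$ for $s\ge1$. Define
$$V_{t,j}(x):=c(t,j)+\Theta\big(\Gamma e^{L(T-t+J-j)}|x-y(t,j)|\big).$$
Here $L\ge1$ is such that $L-1$ and $e^L$ are Lipschitz constants of $f$ and of the maps $\Phi_\ell$, respectively, on a ball containing the unit neighborhood of the track. Take $\Gamma\ge1$ so large that $|x|\le\gamma_0(V_{t,j}(x))$ and $V_{T,J}(x)>\Psi(|x|)$ for all $x$.

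Suppose $V_{t,j}(x)$ is finite, and let $x$ follow the same drift arcs and spikes as $y$. Along drift arcs, $\frac d{dt}V_{t,j}\le-\mu(V_{t,j})$, as in (20), because $s\Theta'(s)\ge\Theta(s)$. At spikes, $V_{t,j}$ drops by at least as much as $c$.

Choose starting points $x_\nu$, finitely many in each bounded set, such that the open sets $\{x:V^\nu_{0,0}(x)<\Psi(|x|)\}$ cover $\{|x|\ge\bar\alpha\}$. Let $\eta_\nu>0$ be the drop per spike on track $\nu$. Put
$$V_*(x):=\Psi(2\bar\alpha)\Big(1+\Theta\Big(\frac{|x|}{2\bar\alpha}\Big)\Big),\qquad V:=\min\Big\{V_*,\ \min_{\nu,t,j}V^\nu_{t,j}\Big\},\qquad v_0:=2\Psi(2\bar\alpha).$$
Since $V^\nu_{t,j}>|x_\nu|$, only finitely many tracks matter locally. So the minimum is attained and $V$ is locally Lipschitz. Moreover,
$$\bar\alpha\le V(x)\le\max\{\Psi(|x|),v_0\},\qquad |x|\le\gamma_0(V(x)).$$

Choose a smooth $\eta:[\bar\alpha,\infty)\to(0,\infty)$ with $|\eta'|\le1/(2N)$ and $N\eta\le\mu$, and such that $5\eta(v)\le\eta_\nu$ whenever $|x_\nu|\le v$.

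If $V(x)>v_0$, then $|x|>\bar\alpha$, and so $V(x)<\Psi(|x|)$. The minimum is therefore attained at a point of a track other than its end. This point is followed by a drift arc or by a spike. Hence
$$D^+_fV(x)\le-\mu(V(x))\qquad\text{or}\qquad V(\Phi_\ell(x))\le V(x)-5\eta(V(x))\ \text{ for some }\ell,\tag{28}$$
where $D_f^+$ is the upper Dini derivative along $f$.

*The neurons.* For a smooth positive function $M$, define
$$\lambda_\ell:=M\cdot\big(V-V\circ\Phi_\ell-4\eta(V)\big)_+,\qquad S:=\sum_\ell(1-\xi_\ell),\qquad \mathcal E:=V+\eta(V)S.$$
Then $V\le\mathcal E\le V+\mu(V)\le2V$, and $\mu(\mathcal E)\le2\mu(V)$.

At any spike, $V$ drops by at least $4\eta(V)$ and $S$ increases by $1$. The map $v\mapsto v+\eta(v)S$ has slope at least $1/2$, so
$$\mathcal E^+\le\mathcal E-\eta(V).\tag{29}$$

Between spikes, almost everywhere,
$$\dot{\mathcal E}=(1+\eta'(V)S)\dot V-\eta(V)\sum_\ell\lambda_\ell.$$
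In the first case of (28), this is at most $-\mu(V)/2$. In the second case, $\sum_\ell\lambda_\ell\ge M\eta(V)$. Since $\dot V$ is bounded on compact sets, we can choose $M$ so that the same bound holds. Consequently,
$$\dot{\mathcal E}\le-\mu(\mathcal E)/4\qquad\text{whenever }\mathcal E>2v_0.$$
Together with (29), this gives
$$\mathcal E(t)\le\max\{\beta_1(2\Psi(|x(0)|),t),\,2v_0\}.$$
Applying $\gamma_0$ once bounds the state, and applying it again bounds the arcs. So (19) holds with
$$\hat\beta(s,t)=(\gamma_0\circ\gamma_0)\big(\beta_1(2\Psi(s),t)\big),\qquad \gamma(s)=(\gamma_0\circ\gamma_0)\big(4\Psi(2s)\big).$$

Solutions are thus bounded. Along each of them, $\mathcal E$ grows at a bounded rate and drops by a fixed positive amount at every spike, so spikes cannot accumulate. Finally, if no neuron can fire, then every neuron at threshold has zero current near the present state, and the solution can flow. Maximal solutions therefore exist for all $t\ge0$. ∎
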